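# Sharp Approximation and Learning Rates for Hierarchical Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart, Thomann and Schmid proved that hierarchical Gaussian kernels are universal. We give a sharp quantitative form of this theorem for a family of smoothness classes that includes the isotropic, anisotropic and mixed ones. For kernels in which each input coordinate feeds at most $q$ first-layer nodes, we determine the exact exponent of the entropy needed for uniform approximation, and the exact learning rate exponent of least squares SVMs. Depth two attains both exponents. No kernel of sublogarithmic depth improves on them, whatever its weights, provided that RKHS radii and inverse regularization parameters are polynomially bounded. For mixed smoothness $s$ in dimension $d$, the learning exponent is $2s/(2s+d_q)$ with $d_q\asymp d^{1/q}$. The restriction on the depth is necessary: in high dimensions, logarithmic depth reduces $d^{1/q}$ to $O(d^{1/(q+1)})$.

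## 1 Introduction

Composing kernels is meant to give kernel machines some of the flexibility of deep networks. Steinwart, Thomann and Schmid [14] studied one such construction, in which weighted sums of Gaussian kernels are repeatedly fed into further Gaussian kernels. Their main theorem states that the resulting hierarchical Gaussian kernels are universal, and they deduce that the associated SVMs are consistent. A single Gaussian kernel has both properties too, so these results cannot tell a good architecture from a poor one. For that one needs rates, a question which [14] raises and leaves open.

Several related results have appeared since. Guella [7] characterized the universality of exponentials of conditionally negative definite kernels, and Christmann, Xiang and Zhou [3] proved stability with respect to the weights. Huang, Lu and Zhang [9] described how the RKHS of an iterated kernel changes with its depth. For depth one, Hang and Steinwart [8] extended the analysis of Eberts and Steinwart [6] and obtained nearly optimal rates on anisotropic Besov classes. For a different recursive Gaussian architecture, Mohammadigohari and Sang [12] gave $n^{-1/2}$ complexity bounds and separations at a fixed norm budget. Bietti and Bach [2] found that depth does not change the eigenvalue decay of ReLU network kernels. We are not aware of earlier matching upper and lower rates for hierarchical Gaussian kernels of depth at least two with tuned weights.

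In this paper we obtain such rates. The decisive parameter is the *fan-out* $q$, the largest number of first-layer nodes that read the same coordinate. To a smoothness class and a fan-out we attach a number $\kappa_q$, defined by a finite-dimensional rounding problem. Uniform approximation of the class to accuracy $\varepsilon$ requires an RKHS ball of entropy about $\varepsilon^{-\kappa_q}$, and the best SVM learns at a rate of about $n^{-2/(2+\kappa_q)}$. Depth two suffices for the upper bounds. The lower bounds hold for all depths $o(\ln n)$, even if the weights are chosen with knowledge of both the sample and the distribution. For anisotropic classes we recover the exponent of [8]. For every class in our family that is not of this type, depth two with a large enough fixed fan-out beats all depth-one kernels by a power of $n$. Finally, we show that depth of order $\ln n$ can gain a further power of $n$.

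Two of our tools are borrowed. The link between composed kernels and branching processes is due to Liang and Tran-Bach [10], and we use a multitype version of it. Our approximants are classical hyperbolic cross sums [5], built from higher-order differences as in [6]; Gaussians on sparse grids also appear in [4]. Tensor product Sobolev kernels have long been known to attain minimax rates under mixed smoothness [11]. Our question is what a hierarchical Gaussian architecture of a given size can attain.

Section 2 fixes the notation. Section 3 contains the approximation theorem and the learning rates, and Section 4 shows that the weights can be selected from the data. Auxiliary results and the longer proofs are collected in the appendix.

## 2 Hierarchical Gaussian Kernels

Let $X:=[0,1]^d$. For $\sigma\in[0,\infty)^d$ we write
$$g_\sigma(x,x'):=\exp\Bigl(-\sum_{j=1}^d\sigma_j^2(x_j-x_j')^2\Bigr).$$
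A *hierarchical Gaussian kernel of depth $m$* is specified by a finite rooted tree whose leaves have distance $m-1$ from the root. Each leaf $i$ carries a nonzero vector $v_i\in[0,\infty)^d$ and the kernel $k_i:=g_{v_i}$. Each node $t$ other than the root carries a weight $a_t>0$, and each inner node $t$ carries the kernel
$$k_t:=\exp\Bigl(-\sum_{t'\text{ child of }t}a_{t'}(1-k_{t'})\Bigr).$$
The kernel $k$ is the one at the root. This is the construction of [14], where our $a_t$ appears as $2\gamma^{-2}w_t^2$. We denote the RKHS of $k$ on $X$ by $H$ and its closed unit ball by $B_H$.

**Definition 2.1.** A leaf $i$ *reads* coordinate $j$ if $v_{ij}>0$. We write $\mathcal K(q,m)$ for the set of hierarchical Gaussian kernels of depth at most $m$ in which each coordinate is read by at most $q$ leaves.

No bound is imposed on the weights. A kernel in $\mathcal K(q,m)$ has at most $dq$ leaves, and every kernel of depth one belongs to $\mathcal K(1,1)$.

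We now attach random *counts* to the tree. The root has count $1$. Given the counts $N_t$ of one layer, those of the next layer are independent, and a child $t'$ of $t$ has a Poisson count with mean $a_{t'}N_t$. The Poisson generating function gives $k_t^{N_t}=\mathbb E\bigl[\prod_{t'}k_{t'}^{N_{t'}}\mid N_t\bigr]$. Applying this layer by layer, we obtain
$$k=\mathbb E\,g_\sigma,\qquad\text{where}\quad \sigma_j^2:=\sum_{i\text{ leaf}}N_iv_{ij}^2. \tag{1}$$
With this random vector we define
$$\rho_k(\omega):=\mathbb E\Bigl[\mathbf 1_{\{\min_j\sigma_j>0\}}\prod_{j=1}^d\sigma_j^{-1}e^{-\omega_j^2/(4\sigma_j^2)}\Bigr],\qquad\omega\in\mathbb R^d. \tag{2}$$
The function $\rho_k$ is nonincreasing in each $|\omega_j|$. If every coordinate is read by some leaf, it is strictly positive, because with positive probability all counts equal $1$.

## 3 Mathematical Analysis

We first describe the functions to be approximated. Fix a finite set $\mathcal A\subset[0,\infty)^d$ of smoothness vectors, and put
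$$\phi(u):=\max_{\alpha\in\mathcal A}\langle\alpha,u\rangle,\qquad\Omega:=\{u\in[0,\infty)^d:\phi(u)<1\}.$$
We assume that $\phi(e_j)>0$ for every coordinate vector $e_j$, so that $\Omega$ is bounded. Let $r$ be the least integer exceeding all entries of all $\alpha\in\mathcal A$, and let $S_yf:=f(\cdot+y)$. The class $\mathcal F$ consists of the restrictions to $X$ of the continuous functions $f:\mathbb R^d\to\mathbb R$ that vanish outside $[-1,2]^d$ and satisfy
$$\Bigl\|\prod_{j\in I}(\mathrm{id}-S_{t_je_j})^rf\Bigr\|_\infty\le\prod_{j\in I}|t_j|^{\alpha_j}\qquad\text{for all }\alpha\in\mathcal A,\ I\subset\{1,\dots,d\},\ t\in\mathbb R^d. \tag{3}$$
For $I=\emptyset$ this says that $\|f\|_\infty\le1$. The choice $\mathcal A=\{s_1e_1,\dots,s_de_d\}$ gives anisotropic Hölder–Zygmund smoothness, and $\mathcal A=\{(s,\dots,s)\}$ gives *mixed smoothness* $s$.

For a finite set $\Gamma\subset\mathbb R$ let $\mathrm{up}_\Gamma(t):=\min\{\gamma\in\Gamma:\gamma\ge t\}$, where $\min\emptyset:=\infty$. Our exponents are
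$$\kappa_q:=\inf_{|\Gamma_1|,\dots,|\Gamma_d|\le q}\ \max_{u\in\Omega}\ \sum_{j=1}^d\mathrm{up}_{\Gamma_j}(u_j),\qquad\qquad\kappa_\infty:=\sup_{u\in\Omega}|u|_1. \tag{4}$$
Thus $\kappa_q$ arises from $\kappa_\infty$ by rounding each coordinate up to one of $q$ optimally placed levels. In particular, $\kappa_q\ge\kappa_\infty>0$.

We call a ball $RB_H$ *$\varepsilon$-universal* if every $f\in\mathcal F$ lies within uniform distance $\varepsilon$ of one of its elements. We measure its size by the entropy $\mathcal H(RB_H,\varepsilon)$, the logarithm of the least number of uniform $\varepsilon$-balls, with bounded measurable centers, that cover it. The depth will enter only through
$$\Lambda(m,T):=(2+T/m)^m.$$
For fixed $m$ this is a polynomial in $T$. We always have $\Lambda(m,T)\ge\max\{2^m,T\}$, and multiplying $T$ by a constant changes $\ln\Lambda$ by at most a constant factor. Since $x\ln(2+1/x)\to0$ as $x\to0$,
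$$\text{for every }\delta>0\text{ there is a }c>0\text{ such that }\Lambda(m,T)\le2^{\delta T}\text{ whenever }m\le cT. \tag{5}$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $\mathcal A$, $q$ and, where present, on the exponents $B$ or $B'$. The same holds for the thresholds meant by "large" and "small". For $\nu\in\mathbb N_0^d$ we write $2^\nu:=(2^{\nu_1},\dots,2^{\nu_d})$.

**Theorem 3.1.** *Let $q\ge1$.*

*(i) Let $k$ be any hierarchical Gaussian kernel in which every coordinate is read. For all $T\ge1$, the ball of radius*
$$C\max\bigl\{\rho_k(2^\nu)^{-1/2}:\nu\in\mathbb N_0^d,\ \phi(\nu)<T\bigr\}<\infty$$
*is $CT^d2^{-T}$-universal. Here $C$ depends only on $d$ and $\mathcal A$.*

*(ii) For all small $\varepsilon>0$, some $k\in\mathcal K(q,2)$ has an $\varepsilon$-universal ball with $R\le\varepsilon^{-C}$ and*
$$\mathcal H(RB_H,\varepsilon)\le\varepsilon^{-\kappa_q}\ln^C(1/\varepsilon).$$

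*(iii) Let $B>0$. For all small $\varepsilon>0$, all $m\le c\ln(1/\varepsilon)$ and all $k\in\mathcal K(q,m)$, every $\varepsilon$-universal ball with $R\le\varepsilon^{-B}$ satisfies*
$$\mathcal H(RB_H,\varepsilon)\ge\varepsilon^{-\kappa_q}\,\Lambda\bigl(m,\ln(1/\varepsilon)\bigr)^{-C}.$$

**Proof of Theorem 3.1:** Part (i) follows by applying Lemma A.1 to each summand of the approximant $h_T$ of Lemma A.2. For (ii), use Lemma A.4 with the large $T$ for which the error bound $CT^d2^{-T}$ of Lemma A.2 equals $\varepsilon$. Then $2^{-2T}\le\varepsilon$ and $2^T\le C\varepsilon^{-1}\ln^d(1/\varepsilon)$, which gives the claim. Part (iii) is derived from Lemma A.6 in the appendix. ∎

Part (i) contains the universality theorem [14, Theorem 3.1]. Indeed, every compact set can be moved into $X$ by a dilation and a translation, which only rescale the $v_i$. Moreover, every polynomial on $X$ is a multiple of an element of $\mathcal F$, as one sees by using a smooth cutoff. Parts (ii) and (iii) match up to logarithmic factors for bounded depth, and up to a factor $\varepsilon^{-o(1)}$ for depth $o(\ln(1/\varepsilon))$.

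The next result evaluates the exponent.

**Proposition 3.2.** *Let $d\ge2$ and $q\ge1$.*

*(i) We have $\kappa_\infty\le\kappa_q\le(3d^{1/q}-2)\,\kappa_\infty$.*

*(ii) We have $\kappa_q=\kappa_\infty$ if and only if $\overline\Omega$ is a box $\prod_j[0,u_j^*]$.*

*(iii) For mixed smoothness $s$ we have $\kappa_q=d_q/s$, where $d_q$ does not depend on $s$ and*
$$\tfrac12\bigl(d^{1/q}+1\bigr)\le d_q\le3d^{1/q}-2.$$
*Moreover, $d_1=d$, and in dimension two $d_q=1+1/q$.*

We turn to least squares regression. Let $\mathcal P$ be the set of distributions on $X\times[-1,1]$ whose regression function $f_P$ belongs to $\mathcal F$. The marginal $P_X$ is arbitrary. We write $\mathcal R_P(h):=\mathbb E(y-h(x))^2$, and $\mathcal R_D$ for the empirical risk on a sample $D\sim P^n$. The excess risk is
$$\mathcal E(h):=\mathcal R_P(h)-\mathcal R_P(f_P)=\|h-f_P\|_{L_2(P_X)}^2.$$
The SVM $f_{D,\lambda,k}$ minimizes $\lambda\|h\|_H^2+\mathcal R_D(h)$ over $H$. As in [14], it is clipped to $[-1,1]$, and we denote the result by $\bar f_{D,\lambda,k}$.

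**Theorem 3.3.** *Let $q\ge1$.*

*(i) For all large $n$ there are $k\in\mathcal K(q,2)$ and $\lambda\ge n^{-C}$ such that, for all $P\in\mathcal P$ and $\tau\ge1$,*
$$\mathcal E(\bar f_{D,\lambda,k})\le C(\ln n)^{2d+1}\,n^{-\frac2{2+\kappa_q}}+\frac{C\tau}n \tag{6}$$
*holds with probability at least $1-e^{-\tau}$.*

*(ii) Let $B>0$. For all large $n$ and all $m\le c\ln n$ there is a $P\in\mathcal P$ such that*
$$\inf_{k\in\mathcal K(q,m)}\ \inf_{\lambda\ge n^{-B}}\ \mathcal E(\bar f_{D,\lambda,k})\ \ge\ \Lambda(m,\ln n)^{-C}\,n^{-\frac2{2+\kappa_q}}$$
*holds with probability at least $1-n^{-c}$.*

The infima in (ii) are taken after the sample has been drawn. The bound therefore applies to every procedure that selects an architecture in $\mathcal K(q,m)$, its weights and $\lambda\ge n^{-B}$.

Since $\kappa_1=\sum_j1/\phi(e_j)$, the case $q=1$ gives the exponent of [8]. If $\overline\Omega$ is not a box, Proposition 3.2 shows that $\kappa_\infty<\kappa_q<\kappa_1$ for all sufficiently large $q$. Depth two is then polynomially better than depth one, and no bounded fan-out reaches the limiting exponent at sublogarithmic depth. For mixed smoothness, the learning exponent is $2s/(2s+d_q)$. A fan-out of $\lceil\log_2d\rceil$ already gives $d_q\le4$, and for $q\to\infty$ the exponent tends to the one-dimensional minimax exponent $2s/(2s+1)$.

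The following theorem shows that the order of the depth restriction in Theorem 3.3 cannot be improved.

**Theorem 3.4.** *Consider mixed smoothness $s$ in dimension $d\ge2$. Let $q\ge1$ and $b:=\lceil\max\{2s,d^{1/(q+1)}\}\rceil$. For all large $n$ there are $k\in\mathcal K(q,\lfloor\ln n\rfloor)$ and $\lambda\ge1/n$ with*
$$\sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(\bar f_{D,\lambda,k})\le C(\ln n)^{2d}\,n^{-\frac{2s}{2s+5b}}.$$

For fixed $q$ and $s$ and all sufficiently large $d$, we have $5b<d^{1/q}/2\le d_q$. In this range, logarithmic depth is polynomially better than every sublogarithmic depth with the same fan-out.

Let us state what these results leave open. We do not determine the exact exponent at logarithmic depth or the optimal powers of the logarithms. The distribution in Theorem 3.3 (ii) depends on $n$ and has a finitely supported marginal, so it shows the sharpness of the design-free bound (6) and makes no claim for a prescribed marginal. Finally, the lower bounds assume that $R$ and $1/\lambda$ are polynomially bounded. This covers all regularization sequences allowed in the consistency theorem of [14].

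## 4 Parameter Optimization

The kernel in Theorem 3.3 (i) depends on $\mathcal A$, which is usually unknown. A search over polylogarithmically many candidates removes this dependence.

Let $\Theta_n$ be the set of pairs $(k,\lambda)$ with the following properties. The kernel $k\in\mathcal K(q,2)$ has depth two, each of its leaves reads exactly one coordinate, and the nonzero $v_{ij}$, the numbers $1/a_i$ and $1/\lambda$ all lie in $\{2^l:l\in\mathbb N_0,\ l\le\ln^2n\}$. For large $n$ we have $|\Theta_n|\le(\ln n)^C$. Train one clipped SVM for each pair on the first $\lceil n/2\rceil$ observations, and let $\hat f$ be one with the least empirical risk on the remaining observations.

**Theorem 4.1.** *For every $\mathcal A$, all large $n$, all $P\in\mathcal P$ and all $\tau\ge1$, the excess risk of $\hat f$ satisfies the bound (6) with probability at least $1-2e^{-\tau}$.*

Thus a single procedure, which knows only $d$ and $q$, attains the exponent of Theorem 3.3 for all of our smoothness classes.

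## A Appendix

We use three standard facts about RKHSs. First, the RKHS of a restricted kernel consists of the restricted functions, with the norm of the minimal extension [1]. Second, the RKHS of a finite sum of kernels consists of the sums $\sum_lh_l$ of functions from the individual RKHSs, with squared norm $\min\sum_l\|h_l\|^2$ [1]. Third, for a smooth kernel $k$ on $\mathbb R^d$ we have $|\partial^\eta h(x)|^2\le\|h\|^2\,\partial_x^\eta\partial_{x'}^\eta k(x,x')|_{x'=x}$ [13, Corollary 4.36].

For $g_\sigma$ the last derivative equals $\prod_j\sigma_j^{2\eta_j}(2\eta_j)!/\eta_j!$. Hence, if $\sigma_j\le b_j$ for all $j$ on an event $E$, every $h$ in the unit ball of the RKHS of $\mathbb E[\mathbf 1_Eg_\sigma]$ satisfies
$$\|\partial^\eta h\|_\infty\le\prod_j(2b_j)^{\eta_j}\sqrt{\eta_j!}\,,\qquad\eta\in\mathbb N_0^d. \tag{7}$$
From now on we abbreviate $\kappa:=\kappa_q$.

**Lemma A.1.** *Let $h\in L_2(\mathbb R^d)$ be real and continuous, with Fourier transform supported in $\prod_j[-b_j,b_j]$. If $\rho_k(b)>0$, then $h|_X\in H$ and $\|h\|_H^2\le\|h\|_2^2/\rho_k(b)$.*

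**Proof of Lemma A.1:** Let $k_+:=\mathbb E[\mathbf 1_{\{\min_j\sigma_j>0\}}g_\sigma]$. By (1), $k-k_+$ is a kernel, so it suffices to bound the norm of $h$ in the RKHS of $k_+$. We have
$$k_+(x,x')=(4\pi)^{-d/2}\int\rho_k(\omega)e^{i\langle\omega,x-x'\rangle}d\omega,\qquad h(x)=(2\pi)^{-d}\int\hat h(\omega)e^{i\langle\omega,x\rangle}d\omega.$$
The squared norm is therefore at most $(2\pi)^{-2d}(4\pi)^{d/2}\int|\hat h|^2/\rho_k$. By the monotonicity of $\rho_k$ and Plancherel's theorem, this is at most $\pi^{-d/2}\|h\|_2^2/\rho_k(b)$. ∎

**Lemma A.2.** *Every $f\in\mathcal F$ has a uniformly convergent expansion $f=\sum_{\nu\in\mathbb N_0^d}f_\nu$ into real continuous functions on $\mathbb R^d$ such that $\hat f_\nu$ is supported in $\prod_j[-2^{\nu_j},2^{\nu_j}]$ and*
$$\|f_\nu\|_2+\|f_\nu\|_\infty\le C2^{-\phi(\nu)}.$$
*In particular, $\sum_\nu\|f_\nu\|_2\le C$. For $T\ge1$, the function $h_T:=\sum_{\phi(\nu)<T}f_\nu$ satisfies $\|h_T\|_\infty\le C$ and $\|f-h_T\|_\infty\le CT^d2^{-T}$. The constants depend only on $d$ and $\mathcal A$.*

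**Proof of Lemma A.2:** Choose a real even Schwartz function $\chi$ with integral $1$ and Fourier support in $[-1,1]$. Put $Q_{j,-1}:=0$ and, for $l\ge0$,
$$Q_{j,l}:=\mathrm{id}-\int\chi(t)\,(\mathrm{id}-S_{2^{-l}te_j})^r\,dt=\sum_{i=1}^r(-1)^{i+1}\binom ri\int\chi(t)\,S_{i2^{-l}te_j}\,dt.$$
These operators commute and are uniformly bounded on $L_2$ and $L_\infty$. The Fourier multiplier of $Q_{j,l}$ vanishes for $|\omega_j|>2^l$. Hence $f_\nu:=\prod_j(Q_{j,\nu_j}-Q_{j,\nu_j-1})f$ has the required Fourier support.

Let $I:=\{j:\nu_j\ge1\}$, and for $j\in I$ write the $j$-th factor as $(\mathrm{id}-Q_{j,\nu_j-1})-(\mathrm{id}-Q_{j,\nu_j})$. Integrating (3) against $\prod_{j\in I}|\chi(t_j)|$ gives $\|f_\nu\|_\infty\le C2^{-\langle\alpha,\nu\rangle}$ for each $\alpha\in\mathcal A$. The function on the left of (3) is supported on a set of measure at most $(3r+3)^d$, so the same argument bounds $\|f_\nu\|_2$.

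The sum of the $f_\nu$ over $\{0,\dots,l\}^d$ equals $\prod_jQ_{j,l}f$, which tends uniformly to $f$ because $f$ is uniformly continuous. The remaining claims hold since, for each $l\ge1$, at most $Cl^d$ indices satisfy $\phi(\nu)\le l$. ∎

**Lemma A.3.** *The infimum in (4) is finite and is attained by nonempty sets $\Gamma_j\subset[0,\infty)$.*

**Proof of Lemma A.3:** Choose $U$ with $\Omega\subset[0,U]^d$. The sets $\Gamma_j=\{U\}$ give a finite value, and projecting all levels onto $[0,U]$ never increases the value. Allowing repeated levels, we thus minimize over the compact set $[0,U]^{dq}$. For fixed $t$, the quantity $\mathrm{up}_\Gamma(t)$ is lower semicontinuous in the levels, since a limit of levels that are at least $t$ is at least $t$. A supremum of lower semicontinuous functions is lower semicontinuous, so the minimum exists. ∎

**Proof of Proposition 3.2:** (i) By scaling we may assume that $\kappa_\infty=1$. Put $b:=d^{1/q}$ and $\gamma_i:=(b^i-1)/(d-1)$, and use $\Gamma:=\{\gamma_1,\dots,\gamma_q\}$ in each coordinate. We have $\gamma_0=0$, $\gamma_q=1$ and $\gamma_{i+1}=b\gamma_i+\gamma_1$. Hence $\mathrm{up}_\Gamma(t)\le bt+\gamma_1$ on $[0,1]$, and $\kappa_q\le b+d\gamma_1\le3b-2$.

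(ii) If $\overline\Omega$ is a box, take $\Gamma_j=\{u_j^*\}$. Conversely, if $\kappa_q=\kappa_\infty$, Lemma A.3 shows that $\overline\Omega$ is covered by finitely many closed boxes $[0,\gamma]$ with $|\gamma|_1\le\kappa_\infty$. Choose $u^*\in\overline\Omega$ with $|u^*|_1=\kappa_\infty$. The only such box that can contain $u^*$ is $[0,u^*]$, and the others miss a neighborhood of $u^*$. For $u\in\overline\Omega$, convexity now gives $u^*+t(u-u^*)\in[0,u^*]$ for small $t>0$. Thus $u\le u^*$ coordinatewise. Since $\phi$ is monotone, $\overline\Omega=[0,u^*]$.

(iii) By scaling we may assume that $s=1$. The upper bound is (i). Let $\Gamma_1,\dots,\Gamma_d$ be optimal. Each of them contains a level that is at least $1$, and in particular $d_1=d$. For $j<d$ put $t_{j,0}:=0$ and
$$t_{j,i+1}:=\min\bigl(\{\gamma\in\Gamma_j:\gamma>t_{j,i}\}\cup\{1\}\bigr).$$
Then $t_{j,q}=1$, so the sums $\Sigma_i:=\sum_{j<d}t_{j,i}$ satisfy $\Sigma_0=0$ and $\Sigma_q=d-1$.

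Suppose that $I\subset\{1,\dots,d-1\}$ satisfies $\sum_{j\in I}t_{j,i}<1$. In (4), take $u_j=t_{j,i}+\delta$ for $j\in I$, take $u_d=1-\sum_{j\in I}t_{j,i}-d\delta$, and set the other coordinates to $0$. Letting $\delta\downarrow0$ yields
$$\sum_{j\in I}(t_{j,i+1}-t_{j,i})\le d_q-1. \tag{8}$$
Partition $\{j<d:t_{j,i}<1\}$ into as few such sets $I$ as possible. At most one part has a sum below $1/2$, since two such parts could be merged. So there are at most $2\Sigma_i+1$ parts. Summing (8) over them gives
$$2\Sigma_{i+1}+1\le(2d_q-1)(2\Sigma_i+1).$$
Therefore $(2d_q-1)^q\ge2d-1\ge d$, which is the lower bound.

For $d=2$, summing (8) with $I=\{1\}$ over the $i$ with $t_{1,i}<1$ gives $1\le q(d_q-1)$. The levels $1/q,2/q,\dots,1$ attain this bound, because $\lfloor qu_1\rfloor+\lfloor qu_2\rfloor\le q-1$ on $\Omega$. ∎

**Lemma A.4.** *For all large $T$ there are a number $R\in[1,2^{CT}]$ and a kernel $k\in\mathcal K(q,2)$ of depth two such that $\|h_T\|_H\le R$ for every $f\in\mathcal F$ and*
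$$\mathcal H\bigl(2^{T+1}RB_H,\,2^{-2T}\bigr)\le CT^{2d+1}2^{\kappa T}.$$
*Each leaf reads one coordinate, and the nonzero $v_{ij}$ and the numbers $1/a_i$ are powers of two in $[1,2^{CT}]$.*

**Proof of Lemma A.4:** Take the sets $\Gamma_j$ of Lemma A.3. Since they are finite, there is a $\delta>0$ such that every $\gamma\in\prod_j(\Gamma_j\cup\{0\})$ with $|\gamma|_1>\kappa$ satisfies $|\gamma|_1\ge\kappa+\delta$. Fix an integer $\beta\ge(\kappa+7)/\delta$. For each $j$ and each level $t\in\Gamma_j$, attach to the root a leaf $(j,t)$ that reads only coordinate $j$, with
$$v=2^{\lfloor Tt\rfloor}\qquad\text{and}\qquad a=v^{-\beta}.$$
The leaf counts are independent Poisson variables with means at most $1$.

Let $\phi(\nu)<T$ and $\gamma_j:=\mathrm{up}_{\Gamma_j}(\nu_j/T)$, so that $|\gamma|_1\le\kappa$. With probability at least $e^{-dq}2^{-\beta\kappa T}$, the $d$ leaves $(j,\gamma_j)$ have count $1$ and all others have count $0$. On this event $2^{\nu_j}\le\sigma_j\le2^{T\gamma_j}$. Thus $\rho_k(2^\nu)\ge c2^{-(\beta+1)\kappa T}$, and Lemmas A.1 and A.2 give
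$$\|h_T\|_H\le R:=C2^{(\beta+1)\kappa T/2}.$$

For the entropy bound put $L:=\lceil\beta(\kappa+\delta)T\rceil$. Let $\gamma_j^*$ be the largest level $t$ for which leaf $(j,t)$ has a positive count, and let $\gamma_j^*:=0$ if there is none. A Poisson variable with mean $a$ is positive with probability at most $a$, so $\mathbb P(\gamma^*=\gamma)\le C2^{-\beta T|\gamma|_1}$. For $|\gamma|_1\le\kappa$, let $E_\gamma$ be the event that $\gamma^*=\gamma$ and all counts are at most $L$. There are at most $(q+1)^d$ such events, and the complement $E_*$ of their union satisfies
$$\mathbb P(E_*)\le C2^{-\beta(\kappa+\delta)T}+Ce^{-L}\le C2^{-\beta(\kappa+\delta)T}.$$
Splitting (1) along these events, we can write each $h\in B_H$ as $h_*+\sum_\gamma h_\gamma$, with each summand in the unit ball of the corresponding RKHS. In particular, $\|h_*\|_\infty\le\mathbb P(E_*)^{1/2}$.

On $E_\gamma$ we have $\sigma_j\le b_j:=\sqrt{qL}\,2^{T\gamma_j}$. Partition $X$ into at most $C\prod_jb_j$ boxes whose $j$-th sides have length at most $1/(4db_j)$. By (7), on each box the Taylor polynomial of $h_\gamma$ of total degree $L-1$ has error at most $\sum_{|\eta|=L}(2d)^{-L}\le2^{-L}$.

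Consequently there is a linear space of piecewise polynomials, of dimension at most $CL^{3d/2}2^{\kappa T}$, that approximates every element of $2^{T+1}RB_H$ uniformly to within
$$C2^TR\,2^{-\beta(\kappa+\delta)T/2}=C2^{(2+\kappa-\beta\delta)T/2}\le C2^{-5T/2}\le2^{-2T-1}.$$
The approximants have uniform norm at most $2^{CT}$. By the volumetric bound, the logarithm of their $2^{-2T-1}$-covering number is at most $CT$ times the dimension. ∎

The lower bounds rest on the next lemma. It says that, whatever the weights are, each $\sigma_j$ is essentially confined to zero and $q$ further scales.

**Lemma A.5.** *Let $B',T\ge1$ and $k\in\mathcal K(q,m)$. There are sets $\Gamma_j\subset\mathbb R$ with $|\Gamma_j|\le q$ such that, with probability at least $1-dq\,2^{-B'T}$, every $j$ satisfies*
$$\sigma_j=0\qquad\text{or}\qquad\operatorname{dist}(\log_2\sigma_j,\Gamma_j)\le C\log_2\Lambda(m,T).$$

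**Proof of Lemma A.5:** For $x,y>0$ let $W(x,y):=\max\{x/y,y/x\}$, and let $W(0,y):=0$. We claim that a Poisson variable $Y$ with mean $a\ge0$ satisfies
$$\mathbb E\,W(Y,1+a)^p\le(12p)^p,\qquad p\in\mathbb N. \tag{9}$$
Indeed, $\mathbb Ee^{Y/(1+a)}\le e^2$, so the $p$-th moment of $Y/(1+a)$ is at most $e^2p!$. For $Y\ge1$ we have $Y^{-p}\le(p+1)!/((Y+1)\cdots(Y+p))$, and for $a\ge1$ the right side has expectation at most $(p+1)!\,a^{-p}$. Hence
$$\mathbb E\bigl[((1+a)/Y)^p\,;\,Y\ge1\bigr]\le2^p(p+1)!,$$
and this bound is trivial for $a<1$. Adding the two estimates gives (9).

Define deterministic numbers by $N^*_{\rm root}:=1$ and $N^*_{t'}:=1+a_{t'}N_t^*$ for each child $t'$ of $t$. If $N_{t'}>0$, then $N_t>0$, and
$$W(N_{t'},N_{t'}^*)\le W(N_{t'},1+a_{t'}N_t)\;W(N_t,N_t^*).$$
Conditioning on $N_t$ and using (9) along the path from the root, we get $\mathbb E\,W(N_i,N_i^*)^p\le(12p)^{pm}$ for every leaf $i$. Choose $p:=\lceil B'T/m\rceil$. By Markov's inequality, outside an event of probability at most $dq\,2^{-pm}\le dq\,2^{-B'T}$, all leaves satisfy
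$$W(N_i,N_i^*)\le(24p)^m\le\Lambda(m,T)^C.$$
Finally, $\sigma_j^2$ lies within a factor $q$ of the largest summand in (1). We can therefore take $\Gamma_j:=\{\frac12\log_2(N_i^*v_{ij}^2):i\text{ reads }j\}$. ∎

We now construct one target function and one design that are hard for all kernels at once. Each kernel has a gap between its scales. The target oscillates at the lower end of that gap, and the design contains a grid whose resolution lies at the upper end.

**Lemma A.6.** *Let $B'\ge1$ and $m\ge1$, and let $T$ be large. Put $\Lambda:=\Lambda(m,T)$ and $\theta:=2^{-B'T}$. There are a number $A\in[\Lambda^{-C}2^{-T},2^{-T}]$, a function $f\in\mathcal F$ with $\|f\|_\infty\le A$, and at most $\Lambda^C$ disjoint sets $Z_\iota\subset X$ with*
$$\Lambda^{-C}2^{\kappa T}\le|Z_\iota|\le\Lambda^C2^{\kappa T}$$
*that have the following property. For every $k\in\mathcal K(q,m)$, with Gram matrix $K$ on $Z:=\bigcup_\iota Z_\iota$, there are an index $\iota$, a number $p\in[0,1]$ and a vector $\mu\in[-1,1]^Z$ supported on $Z_\iota$ such that*

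*(a) $\sum_z\mu_zf(z)\ge4^{-d}A|Z_\iota|$,*

*(b) $|K\mu-p\mu|_\infty\le C\theta|Z_\iota|$,*

*(c) $w^\top Kw\ge p\bigl(\sum_{z\in Z_\iota}w_z^2-\theta|w|_1^2\bigr)$ for all $w\in\mathbb R^Z$.*

**Proof of Lemma A.6:** *Step 1: the design and the target.* Put $L:=\lceil B'T\rceil$ and $\ell:=\lceil C_1\log_2\Lambda\rceil$. Here $C_1$ is so large that $2^\ell\ge2L$ and that the distance in Lemma A.5 is at most $\ell$. Put $C_2:=(6q+9)\max\{d,\phi(1,\dots,1)\}$. Let $\mathcal I$ be the set of pairs $\iota=(\nu,\nu')$ of integer vectors with
$$\ell\le\nu_j\le\nu_j'\ \text{ for all }j,\qquad\phi(\nu)\le T+C_2\ell,\qquad\bigl||\nu'|_1-\kappa T\bigr|\le C_2\ell.$$
We have $|\mathcal I|\le\Lambda^C$, and Step 2 will show that $\mathcal I$ is not empty. Put $\delta:=1/(3|\mathcal I|)$, and label the points $3i\delta e_1$, $0\le i<|\mathcal I|$, as $x_\iota$, $\iota\in\mathcal I$. Define
$$Z_\iota:=x_\iota+\delta\prod_j\bigl(2^{-\nu_j'}\mathbb Z\cap[0,1)\bigr).$$
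Then $|Z_\iota|=2^{|\nu'|_1}$ has the asserted size, and different grids are at least $2\delta$ apart in the first coordinate.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Put
$$\psi_\iota(x_\iota+\delta t):=\prod_j\zeta(t_j)\cos(\pi2^{\nu_j}t_j),\qquad f:=A\sum_{\iota\in\mathcal I}\psi_\iota.$$
At each point at most one $\psi_\iota$ is nonzero, and all of them vanish outside $[-1,2]^d$. For $\psi_\iota$, the left side of (3) is at most
$$C\prod_{j\in I}\min\{1,2^{\nu_j}|t_j|/\delta\}^r\le C\delta^{-dr}2^{\phi(\nu)}\prod_{j\in I}|t_j|^{\alpha_j}.$$
Hence $f\in\mathcal F$ if $A:=\Lambda^{-C}2^{-T}$ with a sufficiently large $C$.

*Step 2: finding a gap.* We claim that for any sets $\Gamma_j\subset\mathbb R$ with $|\Gamma_j|\le q$ there is a pair $(\nu,\nu')\in\mathcal I$ with
$$\Gamma_j\cap(\nu_j-2\ell,\ \nu_j'+2\ell)=\emptyset\qquad\text{for all }j. \tag{10}$$
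Applying (4) to the sets $\Gamma_j/T$, we find $u\in[0,\infty)^d$ with $\phi(u)<T$ and $\sum_j\mathrm{up}_{\Gamma_j}(u_j)\ge\kappa T$. Since $|u|_1\le\kappa_\infty T\le\kappa T$, there is a vector $u'$ with $u_j\le u_j'\le\mathrm{up}_{\Gamma_j}(u_j)$ and $|u'|_1=\kappa T$. The open interval $(u_j,u_j')$ misses $\Gamma_j$.

If this interval is shorter than $6\ell$, replace it by one of the $q+1$ disjoint intervals $(u_j+6\ell i,\,u_j+6\ell(i+1))$, $0\le i\le q$, that misses $\Gamma_j$. With the resulting endpoints, put $\nu_j:=\lceil u_j\rceil+2\ell$ and $\nu_j':=\lfloor u_j'\rfloor-2\ell$. Then $\ell\le\nu_j\le\nu_j'$, and (10) holds. These integers differ from the original $u_j$ and $u_j'$ by at most $(6q+9)\ell$, so $(\nu,\nu')\in\mathcal I$.

Now let $k\in\mathcal K(q,m)$. Apply the claim to the sets of Lemma A.5, shifted by $\log_2\delta$, and let $\iota=(\nu,\nu')$ be the resulting pair. Define
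$$E:=\{\delta\sigma_j\ge2^{\nu_j'+\ell}\text{ for all }j\},\qquad E':=\{\delta\sigma_j\le2^{\nu_j-\ell}\text{ for some }j\},\qquad p:=\mathbb P(E).$$
The two events are disjoint. By (10) and Lemma A.5, $\mathbb P(E\cup E')\ge1-dq\theta$.

*Step 3: the vector $\mu$.* Let $Z_\iota^0:=Z_\iota\cap(x_\iota+\delta[0,\frac12)^d)$ and $\Delta_j:=\frac12(\mathrm{id}-S_{\delta2^{-\nu_j}e_j})$. Define $\mu$ by requiring that, for all functions $h$,
$$\sum_z\mu_zh(z)=\sum_{z\in Z_\iota^0}\psi_\iota(z)\,(\Delta_1^L\cdots\Delta_d^Lh)(z).$$
Only points of $Z_\iota$ occur on the right, because $\nu_j\le\nu_j'$ and $L2^{-\nu_j}\le1/2$. The absolute values of the coefficients of $\Delta_1^L\cdots\Delta_d^L$ sum to $1$, so $|\mu_z|\le1$.

Within $Z_\iota$, the shift in $\Delta_j$ reverses the sign of $\psi_\iota$. Thus $\sum_z\mu_zf(z)=A\sum_{z\in Z_\iota^0}\psi_\iota(z)^2$. In each coordinate, $Z_\iota^0$ runs over whole periods of the squared cosine. Its average there is $1/2$ if $\nu_j<\nu_j'$, and $1$ otherwise. Since $|Z_\iota^0|=2^{-d}|Z_\iota|$, this proves (a).

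*Step 4: the Gram matrix.* If $z\in Z_\iota$ and $z'\in Z\setminus\{z\}$, then $|z_j-z_j'|\ge\delta2^{-\nu_j'}$ for some $j$. Therefore
$$g_\sigma(z,z')\le\exp(-4^\ell)\le\theta\qquad\text{on }E. \tag{11}$$
On $E$, the Gram matrix of $g_\sigma$ thus differs entrywise by at most $\theta$ from a block diagonal matrix whose blocks are the identity on $Z_\iota$ and a positive semidefinite matrix on $Z\setminus Z_\iota$. Outside $E$ it is positive semidefinite. Taking expectations proves (c).

For (b), fix $z'\in Z$ and put $V:=\sum_z\mu_zg_\sigma(z,z')$. On $E$, (11) gives $|V-\mu_{z'}|\le\theta|Z_\iota|$. On $E'$, choose $j$ with $\delta\sigma_j\le2^{\nu_j-\ell}$. Since $g_\sigma(\cdot,z')$ has norm $1$ in the RKHS of $g_\sigma$, (7) gives
$$\|\Delta_j^Lg_\sigma(\cdot,z')\|_\infty\le(\delta2^{-\nu_j}\sigma_j)^L\sqrt{L!}\le(2^{-\ell}\sqrt L)^L\le2^{-L}\le\theta.$$
The other difference operators do not increase the uniform norm, so $|V|\le\theta|Z_\iota|$ on $E'$. Outside $E\cup E'$ we use $|V|\le|Z_\iota|$. As $(K\mu)_{z'}=\mathbb EV$, assertion (b) follows. ∎

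**Proof of Theorem 3.1 (iii):** Put $B':=4B+2\kappa+8$, and let $C_0$ be the corresponding constant of Lemma A.6. Let
$$T_0:=\log_2(1/\varepsilon),\qquad\Lambda_0:=\Lambda(m,T_0),\qquad T:=T_0-(C_0+1)\log_2\Lambda_0.$$
By (5), we can choose $c$ so small that $T\ge T_0/2$ and $\Lambda_0^{C_0}\le2^T$. Apply Lemma A.6 with this $T$ to the given kernel, and write $M:=|Z_\iota|$ and $A_1:=4^{-d}A/2$. We have $A\ge\Lambda_0\varepsilon\ge T_0\varepsilon$. For small $\varepsilon$ it follows that
$$A_1>2\varepsilon,\qquad R^2\theta\le\varepsilon^4,\qquad\theta M\le1/2.$$

Choose $h\in RB_H$ with $\|h-f\|_\infty\le\varepsilon$. By (a), $\sum_z\mu_zh(z)\ge A_1M$. The Cauchy–Schwarz inequality in $H$ and (b) then give
$$A_1^2M^2\le R^2\mu^\top K\mu\le R^2pM+C\varepsilon^4M^2.$$
Hence $R^2p\ge A_1^2M/2$.

By (c), all eigenvalues of the Gram matrix on $Z_\iota$ are at least $p/2$. Every vector in $\{\pm A_1/2\}^{Z_\iota}$ is therefore interpolated by a function in $H$ of squared norm at most $A_1^2M/(2p)\le R^2$. These $2^M$ functions have mutual uniform distances at least $A_1>2\varepsilon$. Consequently
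$$\mathcal H(RB_H,\varepsilon)\ge M\ln2\ge\Lambda_0^{-C}\varepsilon^{-\kappa}.\qquad∎$$

**Proof of Theorem 3.3 (i):** Write $\mathcal E_D(h):=\mathcal R_D(h)-\mathcal R_D(f_P)$. If $\|h\|_\infty\le C$, the variable $(y-h(x))^2-(y-f_P(x))^2$ is bounded by a constant and has second moment at most $C\mathcal E(h)$. Let $\mathcal G$ be a finite set of such functions. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\tau}$,
$$|\mathcal E(h)-\mathcal E_D(h)|\le\tfrac12\mathcal E(h)+C\,\frac{\tau+\ln|\mathcal G|}n\qquad\text{for all }h\in\mathcal G. \tag{12}$$

Define $T$ by $2^{(2+\kappa)T}=n$, and take $k$ and $R$ from Lemma A.4. Let $\lambda$ be a power of two with $2^TR\le\lambda^{-1/2}\le2^{T+1}R$. Comparison with the zero function shows that $f_{D,\lambda,k}\in\lambda^{-1/2}B_H$. Let $\mathcal G$ consist of the approximant $h_T$ of $f_P$ and the clipped centers of a minimal $2^{-2T}$-cover of this ball.

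Clipping does not increase the empirical risk, so $\mathcal E_D(\bar f_{D,\lambda,k})\le\lambda R^2+\mathcal E_D(h_T)$. Replacing $\bar f_{D,\lambda,k}$ by a nearest clipped center changes $\mathcal E$ and $\mathcal E_D$ by at most $4\cdot2^{-2T}$. Applying (12) to that center and to $h_T$, we obtain
$$\mathcal E(\bar f_{D,\lambda,k})\le2\lambda R^2+3\mathcal E(h_T)+C2^{-2T}+C\,\frac{\tau+T^{2d+1}2^{\kappa T}}n.$$
Since $\lambda R^2\le2^{-2T}$ and $\mathcal E(h_T)\le CT^{2d}2^{-2T}$, this is (6). ∎

**Proof of Theorem 3.3 (ii):** Define $T$ by $2^{(2+\kappa)T}=n$ and put $\varepsilon:=2^{-T}$. Apply Lemma A.6 with $B':=(B+3)(2+\kappa)$, so that $\theta=n^{-B-3}$. We write $x\preceq y$ for $x\le\Lambda^Cy$. This relation will be used finitely often, with exponents that do not depend on $c$. By (5) we can choose $c$ at the end so that all the resulting powers of $\Lambda$ are at most $\varepsilon^{-\min\{1,\kappa\}/10}$. Up to such powers, $A$ equals $\varepsilon$, while $M:=|Z|$ and all $|Z_\iota|$ equal $\varepsilon^{-\kappa}=n\varepsilon^2$.

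Let $P_X$ be uniform on $Z$, and let $y=f(x)\pm\frac12$ with an independent fair sign. Then $P\in\mathcal P$. Let $n_z$ be the number of observations at $z$, and let $\xi(z)$ be the average of their noise terms. We denote the inner product and the norms of the empirical measure by $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_{n,1}$ and $\|\cdot\|_{n,2}$. With probability at least $1-n^{-c}$, we have for all $z$ and $\iota$
$$\frac n{2M}\le n_z\le\frac{2n}M,\qquad|\xi(z)|\le\Lambda\sqrt{\frac Mn},\qquad|\langle\xi,f\rangle_n|\le\frac{\Lambda\varepsilon}{\sqrt n},\qquad\sum_{z\in Z_\iota}\frac{n_z}n|\xi(z)|\ge\frac{|Z_\iota|}{8\sqrt{nM}}. \tag{13}$$
The first statement is Chernoff's bound. Conditionally on inputs that satisfy it, the next two follow from Hoeffding's inequality and $\Lambda\ge T$. The last sum has conditional mean at least $|Z_\iota|/(4\sqrt{nM})$ by Khintchine's inequality, and conditional variance at most $|Z_\iota|/(2nM)$. By Chebyshev's inequality, the last statement fails with probability at most $\sum_\iota32/|Z_\iota|\preceq\varepsilon^\kappa$.

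The event (13) involves neither $k$ nor $\lambda$, and the rest of the proof is deterministic. Fix $k\in\mathcal K(q,m)$ and $\lambda\ge n^{-B}$, and take $\iota$, $p$ and $\mu$ from Lemma A.6. Write $F:=f_{D,\lambda,k}$ and $G:=F-f$. The first-order condition for the SVM says that
$$F=\sum_{z\in Z}w_zk(z,\cdot),\qquad\text{where}\quad\lambda w_z=\frac{n_z}n\bigl(\xi(z)-G(z)\bigr). \tag{14}$$
Taking the inner product with $F$ gives
$$\lambda\|F\|_H^2=\langle\xi-G,\,f+G\rangle_n=\langle f+\xi-F,\,F\rangle_n. \tag{15}$$
The left side is nonnegative, so $\|F\|_{n,2}\le\|f+\xi\|_{n,2}\le1$. This implies $\|F\|_{n,2}\preceq\varepsilon$ and $|w|_1\le2/\lambda$.

We claim that $\|G\|_{n,1}\succeq\varepsilon$. To show this we may assume that
$$\|G\|_{n,1}\le\min\Bigl\{\frac{|Z_\iota|}{16\sqrt{nM}},\ \frac{4^{-d}A|Z_\iota|}{4M}\Bigr\},$$
since otherwise there is nothing to prove. Put $W:=\sum_{z\in Z_\iota}|w_z|$. By (14) and the last statement in (13),
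$$\lambda W\succeq\varepsilon.$$
Moreover, $\sum_z|G(z)|\le2M\|G\|_{n,1}$, so (a) gives $\mu^\top Kw=\sum_z\mu_zF(z)\succeq\varepsilon|Z_\iota|$. By (b), $\mu^\top Kw\le pW+Cn^{-3}|Z_\iota|$. Hence
$$pW\succeq\varepsilon|Z_\iota|.$$
Now (c) and the Cauchy–Schwarz inequality yield
$$\lambda\|F\|_H^2\ge\frac{\lambda W\cdot pW}{|Z_\iota|}-4n^{-3}\succeq\varepsilon^2.$$
On the other hand, (15) and (13) give
$$\lambda\|F\|_H^2\le\langle\xi,f\rangle_n+\langle\xi-f,G\rangle_n\preceq\varepsilon^{2+\kappa/2}+\varepsilon\|G\|_{n,1}.$$
The last two displays prove the claim.

It remains to account for clipping. We have $|F-\bar F|\le F^2$, so
$$\|\bar F-f\|_{n,1}\ge\|G\|_{n,1}-\|F\|_{n,2}^2\succeq\varepsilon.$$
The empirical measure is at most $2P_X$ by (13). Therefore $\mathcal E(\bar F)\ge\frac14\|\bar F-f\|_{n,1}^2\succeq\varepsilon^2=n^{-2/(2+\kappa)}$. ∎

**Proof of Theorem 3.4:** Let $(Y_i)$ be a Galton–Watson process with $Y_0=1$ and Poisson offspring of mean $4$. Then $Y_i$ has mean $4^i$ and variance at most $16^i/3$. By Chebyshev's inequality, $\sqrt{Y_i}\in[2^{i-1},2^{i+1}]$ with probability at least $1/3$. A single individual has exactly one child with probability $4e^{-4}\ge1/16$. Letting the process stay at $1$ during its first $J-i$ generations, we obtain
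$$\mathbb P\bigl(2^{i-1}\le\sqrt{Y_J}\le2^{i+1}\bigr)\ge\tfrac13\,16^{-(J-i)}\quad(0\le i\le J),\qquad\mathbb P(Y_J=0)\ge e^{-4}\quad(J\ge1). \tag{16}$$

Let $J$ be the largest integer for which $T:=b^{q-1}J$ satisfies $2^{(2s+5b)T}\le n$. For large $n$ we have $2\le J+1\le\ln n$. We build a tree consisting of disjoint paths of $J$ edges that start at the root, with all weights $a_t$ equal to $4$. The leaves at the ends of these paths are of two kinds.

1. Partition the coordinates into at most $b^q$ groups of size at most $b$. Each group gets one leaf, which reads the coordinates of that group with weight $1$.
2. For each coordinate $j$ and each $1\le l\le q-1$ there is a leaf $(j,l)$, which reads only $j$, with weight $2^{Jb^l-J}$.

The resulting kernel belongs to $\mathcal K(q,J+1)$, and its leaf counts are independent copies of $Y_J$.

Let $|\nu|_1<T$, and call $j$ *high* if $\nu_j>J$. For each high $j$, choose $l\in\{1,\dots,q-1\}$ with $Jb^{l-1}<\nu_j\le Jb^l$, and require the count of leaf $(j,l)$ to satisfy the first event in (16) with $i=J$. Require all other leaves of the second kind to have count $0$. For each group, require the count of its leaf to satisfy the first event in (16), where $i$ is the largest $\nu_j$ among the coordinates of the group that are not high, and $i=0$ if there are none.

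These requirements hold simultaneously with probability at least $c16^{-Jb^q}=c2^{-4bT}$. They imply $\sigma_j\ge2^{\nu_j-1}$ for all $j$. They also imply $\prod_j\sigma_j\le C2^{b|\nu|_1}$, because a high coordinate contributes at most $C2^{b\nu_j}$, while the remaining coordinates of a group together contribute at most $C2^{bi}$. By (2),
$$\rho_k(2^\nu)\ge c2^{-4bT-b|\nu|_1}.$$
Since $b\ge2s$, Lemmas A.1 and A.2 applied to $f=f_P$ give $\|f_\nu\|_H^2\le C2^{(5b-2s)T}$. For $\lambda:=2^{-5bT}\ge1/n$ and $h:=\sum_{|\nu|_1<T}f_\nu$, it follows that
$$\lambda\|h\|_H^2+\mathcal E(h)\le CT^{2d}2^{-2sT}. \tag{17}$$

We finish with the standard leave-one-out argument, cf. [15]. Draw $n+1$ observations with Gram matrix $K$, and let $F$ minimize $n\lambda\|F\|_H^2+\sum_{i\le n+1}(y_i-F(x_i))^2$. The SVM trained without observation $i$ has at that observation the residual
$$\frac{y_i-F(x_i)}{n\lambda\,[(K+n\lambda)^{-1}]_{ii}}.$$
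Since $K_{ii}=1$, we have $[(K+n\lambda)^{-1}]_{ii}\ge1/(1+n\lambda)$. Averaging the squared residuals and taking expectations gives
$$\mathbb E\,\mathcal R_P(f_{D,\lambda,k})\le\Bigl(1+\frac1{n\lambda}\Bigr)^2\inf_{h'\in H}\bigl(\lambda\|h'\|_H^2+\mathcal R_P(h')\bigr).$$
The infimum is at most $1$, and clipping does not increase the risk. Together with (17) this yields
$$\mathbb E\,\mathcal E(\bar f_{D,\lambda,k})\le CT^{2d}2^{-2sT}+\frac3{n\lambda}\le CT^{2d}2^{-2sT}.$$
By the maximality of $J$ we have $2^{-T}\le Cn^{-1/(2s+5b)}$, and the assertion follows. ∎

**Proof of Theorem 4.1:** Consider the pair $(k,\lambda)$ constructed in the proof of Theorem 3.3 (i) for sample size $\lceil n/2\rceil$. Its nonzero $v_{ij}$ and the numbers $1/a_i$ and $1/\lambda$ are powers of two in $[1,n^C]$, so the pair lies in $\Theta_n$ for large $n$. Its clipped SVM $\bar F$ satisfies (6) with probability at least $1-e^{-\tau}$.

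Condition on the first half of the sample, and apply (12) on the second half to the set of all trained candidates. With probability at least $1-e^{-\tau}$, this gives
$$\mathcal E(\hat f)\le3\mathcal E(\bar F)+C\,\frac{\tau+\ln|\Theta_n|}n.$$
Since $\ln|\Theta_n|\le C\ln\ln n$, the theorem follows. ∎
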